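# Spare Latent Dimensions — Sharp Bounds for Homomorphism Autoencoders That Are Continuous on the Whole Group

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must an internal model be to predict the effect of every action exactly? The Homomorphism Autoencoder (HAE) of Keurti et al. represents an action $g$ by a latent matrix $\exp\phi(g)$. We study it when a compact connected Lie group of rank $r\ge1$ acts with finite kernel on a compact manifold, actions range over the whole group, and $\phi$ is continuous on the group. Let $m$ be the least dimension of a linear representation containing the manifold. We prove that the least latent dimension allowing zero loss lies between $m+2r$ and $2m$, and that both bounds are attained. The excess over $m$ is bounded independently of the manifold exactly when the group is a torus, $SO(3)$ or $SU(2)$. The orientations of a rigid body need 9 dimensions, although $m=6$. For $SO(n)$ acting on the sphere the threshold is $2n$. In dimension $n+k$ with $0<k<n$, for uniformly bi-Lipschitz encodings and uniformly bounded $L$-Lipschitz $\phi$, the optimal mean squared one-step error on the sphere has order $L^{-k}$.

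## 1 Introduction

An agent that models its actions by matrices can predict the result of a long action sequence by multiplying them. The HAE (Keurti et al., 2023) learns such a model without being told which group the actions form. It trains an encoder and a decoder together with a network $\phi$, and lets $g$ act on the latent space through $\rho(g)=\exp\phi(g)$.

Its main guarantee concerns continuous models trained on actions from the whole group. It says that a minimizer of the loss restricts to a group representation on the span $V$ of the codes. The proof starts from the fact that the true representation has zero loss. One would like to sharpen this in two ways: use a latent space no larger than the true representation, and obtain a homomorphism on all of it.

We show that neither is possible when $\phi$ is continuous on the group. The true representation has no continuous logarithm, so it is not among the available models. This does not rule out zero loss, because the loss never tests $\rho$ outside $V$. The model can prepare a second branch of the logarithm in directions that no code occupies, and then exchange the two branches without changing the exponential. We call these directions *spare*, and we count them.

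For a compact connected Lie group of rank $r\geq 1$ acting with finite kernel, with $\phi$ continuous and all actions observed, we obtain the following.

- Every zero-loss HAE has at least $2r$ spare dimensions. Doubling the smallest linear model always suffices. Both bounds are attained.
- The overhead is exactly $2r$ for a torus, and at most 8 for $SO(3)$ and $SU(2)$. For every other group it is unbounded as the world varies.
- We determine the threshold for cyclic translations, rigid bodies, spinning rotors and spheres.
- For spheres, under uniform bounds on the encoding's distortion and on the size of $\phi$, each spare dimension below the threshold improves the optimal loss by one power of the Lipschitz constant.

The lower bounds allow nonlinear encoders, any choice of learned representation, and matrices $\phi(g)$ that are not skew-symmetric.

**Related Work.** Equivariant linear embeddings exist by Mostow (1957) and Palais (1957). Wang et al. (2026) obtain sharp bounds on their dimension for classes of homogeneous spaces. This concerns $m$, and our question is how much more the exponential parametrization needs.

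Topological obstructions to learning rotations are well known (Zhou et al., 2019). Xiang and Li (2020) prove that a continuous conversion of rotations to quaternions errs by $180^\circ$ somewhere. They also show that four continuous maps are necessary and sufficient if one may switch discontinuously between them. Kratsios and Papon (2022) and Elamvazhuthi et al. (2026) give homotopy obstructions for exponential output layers, and the latter show that approximation in mean remains possible. These results fix the target map. In an HAE, the encoding, the representation and the action outside $V$ are all free, and this freedom eventually removes the obstruction.

Enlarging the state space is a known remedy for neural ODEs (Dupont et al., 2019), where doubling suffices (Zhang et al., 2020). The closest precedent for our upper bound is in operator algebras. Phillips (1994) shows that $u\oplus u^*$ is a limit of exponentials for every unitary $u$. Our doubling is in this spirit, but gives an exact real logarithm. Our argument for spheres uses the parametrized Borsuk–Ulam method (Dold, 1988) and the classical family of reflections in the orthogonal group (James, 1976). To our knowledge, the dimension counts, the classification of groups and the rate are new.

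## 2 Background

### 2.1 Group-Structured Representations

Appendix A lists the standard facts that we use. A group $G$ acts on a space $W$ of world states, observed through a map $b:W\to\mathbb R^{n_o}$. An encoder $h$ with values in $Z=\mathbb R^D$ gives an encoding $f=h\circ b$. Following Higgins et al. (2018), we seek encodings with
$$f(gw)=\sigma(g)f(w)$$
for a linear representation $\sigma$. When such an $f$ is continuous and injective, we say that $W$ *embeds* in the representation. We write $m(W)$ for the least dimension of a real representation in which $W$ embeds.

### 2.2 Logarithms on a Lie Group

The exponential map of a compact connected Lie group is onto, so each $\sigma(g)$ has a real logarithm. These logarithms cannot in general be chosen continuously. On the circle, the angle increases by $2\pi$ along a closed path.

Two different logarithms can, however, be joined inside a larger space. For every unit vector $w\in\mathbb C^2$,
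$$\exp\big(i\theta I-2\pi i\,ww^*\big)=e^{i\theta}I. \tag{1}$$
Moving $w$ from the second coordinate axis to the first changes the logarithm on the first coordinate from $i\theta$ to $i\theta-2\pi i$. The exponential stays fixed throughout.

## 3 Approach and Setup

### 3.1 The Agent Explores the Whole Group

The agent sees sequences $(o_1,g_1,o_2,g_2,o_3)$ with $o_t=b(w_t)$ and $w_{t+1}=g_tw_t$.

**Assumption 1 (Global continuous setting).** $G$ is a compact connected Lie group of rank $r\ge1$. It acts smoothly, with finite kernel, on a compact manifold $W$. The map $b$ is continuous and injective. The law of $(w_1,g_1)$ has support $W\times G$. The encoder $h$, the decoder $d$ and the map $\phi:G\to\mathbb R^{D\times D}$ are continuous.

The kernel condition can be met by dividing out the transformations that do nothing. Full support on $G$ is also assumed in Proposition 1 of Keurti et al. (2023). That proposition asks only that $\rho$ be continuous. We ask this of $\phi$, as is the case when $\phi$ is a continuous network fed with a signal that varies continuously with $g$.

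### 3.2 Exact Homomorphism Autoencoders

Put $\rho=\exp\circ\,\phi$, $\hat z_1=h(o_1)$ and $\hat z_{t+1}=\rho(g_t)\hat z_t$. For a weight $\gamma>0$, the HAE loss is
$$\mathcal L=\sum_{t=1}^{3}\|o_t-d(\hat z_t)\|^2+\gamma\sum_{t=2}^{3}\|h(o_t)-\hat z_t\|^2 .$$
We call an HAE *exact* if $\mathbb E\,\mathcal L=0$. We write $D^*(W)$ for the least latent dimension of an exact HAE. Padding with zeros gives an exact HAE in every larger dimension.

## 4 The HAE Needs Spare Dimensions

**Theoretical results (see Appendix B).** Our main result bounds the threshold from both sides.

**Proposition 1.** *Under Assumption 1,*
$$m(W)+2r\;\le\;D^*(W)\;\le\;2\,m(W).$$
*In every exact HAE, of any dimension, the span of the codes has codimension at least $2r$, and $\rho:G\to GL(Z)$ is not a homomorphism. In dimension $2m(W)$ there is an exact HAE whose $\phi$ is Lipschitz and skew-symmetric.*

The restriction to $V$ in the guarantee of Keurti et al. therefore cannot be removed, even when every state is explored.

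The lower bound on the overhead depends only on the group. One might hope that some number of spare dimensions, depending only on the group, also suffices. This holds for very few groups.

**Proposition 2.** *Under Assumption 1:*

1. *If $G$ is a torus, then $D^*(W)=m(W)+2r$.*
2. *If $G=SO(3)$, then $3\le D^*(W)-m(W)\le 8$. If $G=SU(2)$, then $3\le D^*(W)-m(W)\le 6$.*
3. *For every other $G$ and every integer $\ell\ge1$, there is a homogeneous world $W$ of dimension $\dim G-1$ with $D^*(W)-m(W)\ge 2\ell+2$.*

The reason for part 3 is that a circle commuting with a non-abelian subgroup forces all frequencies of an irreducible block to change branch at the same time. For tori and groups of rank one, the changes can be staggered.

## 5 Examples

### 5.1 Exact Thresholds

Let $R_t$ be the rotation by $t$ about the third axis, and let $C_\ell$ be generated by $R_{2\pi/\ell}$. A rotor with $\ell\geq 1$ blades has state space $SO(3)/C_\ell$. It can be turned in space and spun about its own axis:
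$$(g,e^{i\theta})\cdot xC_\ell=g\,x\,R_{\theta/\ell}\,C_\ell .$$

**Proposition 3.** *Under Assumption 1, the following values hold.*

| World | $G$ | $W$ | $m(W)$ | $D^*(W)$ |
|---|---|---|---|---|
| Cyclic translations | $SO(2)^r$ | $G$ | $2r$ | $4r$ |
| Rigid body | $SO(3)$ | $G$ | $6$ | $9$ |
| Rotor | $SO(3)\times SO(2)$ | $SO(3)/C_\ell$ | $4\ell+2$ | $8\ell+4$ |
| Sphere | $SO(n)$, $n\ge2$ | $S^{n-1}$ | $n$ | $2n$ |

The first two rows are continuous, whole-group versions of the sprite and bunny environments of Keurti et al. The third shows that doubling is necessary for arbitrarily large $m$, even with a fixed group and three-dimensional worlds.

### 5.2 Prediction Below the Threshold

On the sphere we can measure the failure below the threshold. For independent uniform $g\in SO(n)$ and $x\in S^{n-1}$, let
$$\mathcal R(f,\phi)=\mathbb E\,\big\|e^{\phi(g)}f(x)-f(gx)\big\|^2 .$$
Shrinking $f$ would make this small, so we fix its scale. Let $\mathcal H_D(M,L)$ consist of the pairs $(f,\phi)$ in latent dimension $D$ such that
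$$M^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le M\|x-x'\|,$$
$$\|\phi(g)\|_{\rm op}\le M,\qquad \|\phi(g)-\phi(g')\|_F\le L\|g-g'\|_F .$$

**Proposition 4.** *Let $SO(n)$ act on $S^{n-1}$, with $n\ge2$.*

1. *If $D<2n$, then for all continuous $f$ and $\phi$ there are $g$ and $x$ with*
$$\big\|e^{\phi(g)}f(x)-f(gx)\big\|\ge\tfrac12\,\|f(gx)-f(-gx)\|.$$
2. *Fix $M\ge32\pi$. There are $c,C>0$, depending only on $n$ and $M$, such that for $1\le k\le n-1$ and $L\ge1$,*
$$cL^{-k}\;\le\;\inf_{\mathcal H_{n+k}(M,L)}\mathcal R\;\le\;CL^{-k}.$$
*For $k=n$, the infimum is zero once $L$ exceeds an absolute constant.*

Thus, below the threshold, some prediction errs by at least half the distance between the correct code and the code of the opposite state. A steeper network can make such errors rarer, but cannot remove them.

## 6 Discussion

Our lower bounds need actions from the whole group and a continuous $\phi$. If actions stay in a small neighbourhood of the identity, a local logarithm gives zero loss in dimension $m(W)$. The experiments of Keurti et al. use restricted actions and are consistent with our results. Our upper bounds construct continuous maps, which networks can approximate uniformly. We make no claim that training finds them, or that they are disentangled.

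We have not determined the largest overhead for $SO(3)$ or $SU(2)$. We have also established the rate below the threshold only for spheres.

In **conclusion**, an exponential parametrization that is continuous and exact on the whole group needs latent directions that no observation occupies. The required overhead lies between twice the rank and the size of the smallest linear model, and both extremes occur.

## A Background on groups and bundles

**Compact groups** (Bröcker and tom Dieck, 1985). Let $K$ be a compact connected Lie group with maximal torus $T$. Its rank is $\dim T$. The torus contains the centre, and every element is conjugate into it. The groups of rank one are $SO(2)$, $SO(3)$ and $SU(2)$.

A continuous finite-dimensional representation is real analytic and preserves an inner product. Its complexification splits into weight spaces $V_\mu$, on which $T$ acts by characters $\mu$. We write the group of characters additively. By the Mostow–Palais theorem, every compact manifold with a smooth $K$-action embeds in a representation.

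**Projective bundles** (Husemoller, 1994). Let $E\to B$ be a real vector bundle of rank $n$ over a compact manifold. Let $t\in H^1(P(E);\mathbb Z_2)$ be the class of the double cover by the sphere bundle. Then $H^*(P(E);\mathbb Z_2)$ is free over $H^*(B;\mathbb Z_2)$ on $1,t,\dots,t^{n-1}$, and
$$t^n=\sum_{j=1}^n w_j(E)\,t^{n-j}.$$
The total Stiefel–Whitney class $w$ is multiplicative under direct sums.

**Functions of orthogonal matrices.** Let $F:S^1\to\mathbb C^{a\times a}$ satisfy $F(\bar z)=\overline{F(z)}$. For an orthogonal operator $A$ on $V$ with spectral projections $\Pi_z(A)$, set
$$F[A]=\sum_zF(z)\otimes\Pi_z(A).$$
This is a real operator on $V^a$, and $\exp(F[A])=(\exp F)[A]$.

If $F$ is $\Lambda$-Lipschitz, so is $A\mapsto F[A]$, in Frobenius norms. Indeed, the matrices $\Pi_z(A)\Pi_{z'}(A')$ are mutually orthogonal, so
$$\|F[A]-F[A']\|_F^2=\sum_{z,z'}\|F(z)-F(z')\|_F^2\,\|\Pi_z(A)\Pi_{z'}(A')\|_F^2\le\Lambda^2\|A-A'\|_F^2 .$$
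The same argument applies to Lipschitz functions of symmetric matrices.

## B Theoretical foundations

We first reduce the problem to one about representations and prove the main result. The two lemmas it uses come next, followed by the other propositions.

### B.1 Proof of the Main Result

**Definition.** Let $(\sigma,V)$ be a real representation of $G$. A *logarithmic extension with $k$ spare dimensions* is a continuous map $\phi:G\to\operatorname{End}(V\oplus\mathbb R^k)$ such that $e^{\phi(g)}v=\sigma(g)v$ for all $g\in G$ and $v\in V$. Let $s(V)$ be the least such $k$.

Pulling back along a homomorphism $K\to G$ cannot increase $s(V)$.

Consider an exact HAE. Continuity and full support give
$$d(f(w))=b(w),\qquad \rho(g)f(w)=f(gw)\qquad\text{for all }g,w.$$
Thus $f$ is injective, and $\rho(g)$ preserves $V=\operatorname{span}f(W)$. Since $\rho(g)\rho(g')f(w)=\rho(gg')f(w)$, the restriction $\sigma=\rho|_V$ is a representation. The map $\phi$ is a logarithmic extension of it with $D-\dim V$ spare dimensions.

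Conversely, take an embedding $f:W\to V$ and a logarithmic extension. Extend $h=f\circ b^{-1}$ and $d=b\circ f^{-1}$ from their compact domains by Tietze's theorem. Every term of the loss then vanishes. Hence
$$D^*(W)=\min\{\dim V+s(V): W\text{ embeds in }V\}. \tag{2}$$
Each representation in (2) has finite kernel, because its kernel acts trivially on $W$.

*Proof of Proposition 1.* A representation with finite kernel has $r$ linearly independent weights. Lemma 1 below, applied to a maximal torus of $G$, gives $s(V)\ge2r$. This proves the lower bound and the claim about codimension.

If $\rho$ were a homomorphism on $Z$, it would be a representation with finite kernel and $s(Z)=0$. This is impossible by the same bound.

Lemma 2, applied to a representation of dimension $m(W)$ in which $W$ embeds, gives the upper bound and the last claim. ∎

**Lemma 1.** *Let $(\sigma,V)$ be a real representation of a compact connected Lie group $K$, and let $Z_0$ be the identity component of its centre. Let $U_1,\dots,U_q$ be irreducible constituents of $V_{\mathbb C}$ on which $Z_0$ acts by linearly independent characters $\chi_1,\dots,\chi_q$. If $U_j$ has $\nu_j$ distinct weights, then*
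$$s(V)\ge2(\nu_1+\dots+\nu_q).$$

*Proof.* Let $\phi$ be a logarithmic extension with $k$ spare dimensions, and complexify. Let $P_j$ be the equivariant projection onto the $U_j$-isotypic component, extended by zero on $\mathbb C^k$. Let $N_j$ be its rank, and put $c_j(z)=\operatorname{tr}(P_j\phi(z)P_j)$.

*Step 1: a central element at which all traces are wrong.* The map
$$Z_0\to(S^1)^q,\qquad z\mapsto\big(\chi_j(z)^{N_j}e^{-i\operatorname{Im}c_j(z)}\big)_j$$
is homotopic to the homomorphism $(\chi_j^{N_j})_j$. By independence, this homomorphism restricts to a finite covering on some $q$-dimensional subtorus. The displayed map has nonzero degree there, so it takes the value $(-1,\dots,-1)$. We fix a point $z$ where it does. Then
$$e^{c_j(z)}\ne\chi_j(z)^{N_j}\qquad\text{for all }j. \tag{3}$$

*Step 2: for each weight $\mu$ of each $U_j$, some translate $\sigma(u)V_\mu$ is not invariant under $\phi(z)$.* Suppose that all translates are invariant. Their span $V'$ is a subrepresentation containing the $U_j$-isotypic component, and $z$ acts on $V'$ by the scalar $\chi_j(z)$. So every eigenvalue of $X=\phi(z)|_{V'}$ is a logarithm of $\chi_j(z)$.

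Let $\mathcal A$ be the algebra of operators on $V'$ that preserve all the translates. It contains $X$, and $K$ acts on it by conjugation. For $Y\in\mathcal A$, the trace of $Y$ on $\sigma(u)V_\mu$ is continuous in $u$. It takes finitely many values, being a sum of $\dim V_\mu$ eigenvalues of $Y$. It is therefore independent of $u$, and we call it $\tau(Y)$.

The functional $\tau$ is $K$-invariant and satisfies $\tau(YY')=\tau(Y'Y)$. Hence
$$\mathcal J=\{Y\in\mathcal A:\tau(YY')=0\text{ for all }Y'\in\mathcal A\}$$
is a $K$-stable two-sided ideal. If $Y\in\mathcal J$, all positive powers of $Y$ have trace zero on each translate. So $Y$ is nilpotent on each translate, and thus on $V'$.

If $Y\in\mathcal A$ has weight $\alpha\ne0$ under $T$, then $YV_\mu\subset V_\mu\cap V_{\mu+\alpha}=0$, so $Y\in\mathcal J$. Thus $T$ acts trivially on $\mathcal A/\mathcal J$. Since its conjugates cover $K$, so does $K$. It follows that $X$ is congruent modulo $\mathcal J$ to its Haar average
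$$\bar X=\int_K\sigma(u)X\sigma(u)^{-1}\,du .$$

If $p$ is the characteristic polynomial of $X$, then $p(\bar X)$ lies in $\mathcal J$ and is nilpotent. Every eigenvalue of $\bar X$ is therefore a logarithm of $\chi_j(z)$. As $\bar X$ commutes with $K$, it preserves the isotypic component. As $P_j$ commutes with $K$, we have $c_j(z)=\operatorname{tr}(P_j\bar X)$. This is a sum of $N_j$ logarithms of $\chi_j(z)$, contradicting (3).

*Step 3: counting eigenvectors.* For each weight in Step 2, the set of $u$ for which $\sigma(u)V_\mu$ is $\phi(z)$-invariant is a proper real analytic subset of $K$. It is closed and nowhere dense, so we can choose one $u$ outside all these sets.

Failure of invariance is an open condition. It persists for $\phi(g)$ when $g=utu^{-1}$ and $t\in T$ is near $z$. Choose such a $t$ at which distinct weights of $V_{\mathbb C}$ take distinct values.

The eigenspace of $e^{\phi(g)}$ for the eigenvalue $\mu(t)$ contains $\sigma(u)V_\mu$ and is $\phi(g)$-invariant. For a weight of some $U_j$, its dimension is therefore at least $\dim V_\mu+1$. Since $\phi(g)$ is real, the same holds for $-\mu$. These $2\sum_j\nu_j$ weights are distinct, because the characters $\pm\chi_j$ are distinct. Summing over all weights gives $\dim V+k\ge\dim V+2\sum_j\nu_j$. ∎

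**Lemma 2.** *Every real representation $V$ of $G$ has a Lipschitz, skew-symmetric logarithmic extension with $\dim V$ spare dimensions. Moreover, $s(V\oplus V)\le\dim V$.*

*Proof.* Take $\sigma$ orthogonal. For $0<\delta\le1$, define
$$F_\delta(e^{i\theta})=\begin{cases}\operatorname{diag}\!\Big(i\theta,\;i\theta-\dfrac{2\pi i\,\theta}{\pi-\delta}\Big),&0\le\theta\le\pi-\delta,\\[2mm] i\theta I-2\pi i\,ww^*,&\pi-\delta\le\theta\le\pi,\end{cases} \tag{4}$$
where $w=(i\sin\alpha,\cos\alpha)^\top$ and $\alpha$ increases linearly from $0$ to $\pi/4$ on the second interval. The pieces agree at $\pi-\delta$. The endpoint values are real:
$$F_\delta(1)=0,\qquad F_\delta(-1)=\pi\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
So $F_\delta(\bar z)=\overline{F_\delta(z)}$ extends $F_\delta$ continuously to the circle. It is skew-Hermitian, has operator norm at most $2\pi$, and is $O(1/\delta)$-Lipschitz. By (1), $e^{F_\delta(z)}e_1=ze_1$. Thus $\phi(g)=F_1[\sigma(g)]$ proves the first claim.

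For the second, let $w_0=(i,1,0)^\top/\sqrt2$. Let $w(\theta)$ be a Lipschitz path of unit vectors from $e_3$ at $\theta=\pi/2$ to $w_0$ at $\theta=3\pi/4$. Put
$$F(e^{i\theta})=\begin{cases}\operatorname{diag}(i\theta,i\theta,-3i\theta),&0\le\theta\le\pi/2,\\ i\theta I-2\pi i\,ww^*,&\pi/2\le\theta\le3\pi/4,\\ \operatorname{diag}(i\theta,i\theta,3i(\pi-\theta))-2\pi i\,w_0w_0^*,&3\pi/4\le\theta\le\pi.\end{cases}$$
Again the pieces agree and the endpoint values are real, so $F$ extends by conjugation. Now $e^{F(z)}$ multiplies both $e_1$ and $e_2$ by $z$. Hence $F[\sigma(g)]$ is a logarithmic extension of $V\oplus V$ on $V^3$. ∎

### B.2 Groups with Bounded Overhead

We will reduce the number of spare dimensions by the following observation.

**Lemma 3.** *Let $\Phi$ be an operator on $V\oplus Y$ with $e^\Phi V\subset V$. Suppose that $\Phi$ preserves $V\oplus Q$, where $Q\subset Y$. Let $A:Y\to\mathbb R^k$ and $B:\mathbb R^k\to Y$ be linear, with $BA=I$ on $Q$. Then $\phi=(I\oplus A)\Phi(I\oplus B)$ satisfies $e^\phi v=e^\Phi v$ for $v\in V$.*

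*Proof.* On the invariant subspace $V\oplus Q$ we have $\phi(I\oplus A)=(I\oplus A)\Phi$. The same identity follows for powers, and then for exponentials. ∎

**Lemma 4.** *For every real representation, $s(V)\le2r$ if $G=SO(2)^r$, $s(V)\le8$ if $G=SO(3)$, and $s(V)\le6$ if $G=SU(2)$.*

*Proof.* Fix a decomposition of $V$ into real irreducibles. We use the following data.

- Continuous functions $\psi_0,\dots,\psi_p\ge0$ on $G$ with sum one, and continuous real logarithms $\lambda_a$ of $\sigma$ on the charts $O_a=\{\psi_a>0\}$.
- A decomposition $V=\bigoplus_jE_j(\xi)$ into blocks of dimension at most $e$, depending smoothly on a point $\xi$ of a compact manifold $\Xi$.
- A continuous map $\xi(g)$, defined outside a finite set $G_0$, such that each $\lambda_a(g)$ preserves each $E_j(\xi(g))$. At each point of $G_0$, one of the $\psi_a$ equals one.

For the torus, choose $r+1$ distinct points of the circle. Let $O_a$ consist of the elements having no coordinate equal to the $a$-th point. These charts cover $G$ and carry continuous angles, which define $\lambda_a$. Take $\psi_a$ proportional to the distance from the complement of $O_a$. The blocks are the irreducible summands, $\Xi$ is a point and $G_0$ is empty. Here $p=r$ and $e=2$.

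For the other two groups, regard $\sigma$ as a representation of the unit quaternions $q=(q_0,q_1,q_2,q_3)$. The principal logarithm is continuous for $q\ne-1$. Let $G_0$ be the centre of $G$, and let $\xi(g)=\pm\operatorname{Im}q/|\operatorname{Im}q|\in\Xi=\mathbb{RP}^2$. The blocks are the eigenspaces of $d\sigma(\xi)^2$ within each irreducible summand.

For $SO(3)$, take $\psi_a=q_a^2$ and $\lambda_a=d\sigma(\log q)$, using the lift with $q_a>0$. This is a four-chart cover of the kind used by Xiang and Li (2020). Here $p=3$ and $e=2$.

For $SU(2)$, each real irreducible on which $-1$ acts nontrivially has an invariant complex structure. Let $J$ be this structure on those summands and zero on the others, so that $e^{\pi J}=\sigma(-1)$. Take
$$\psi_0=\tfrac{1+q_0}2,\quad\psi_1=\tfrac{1-q_0}2,\qquad\lambda_0=d\sigma(\log q),\quad\lambda_1=d\sigma(\log(-q))+\pi J.$$
Here $p=1$ and $e=4$.

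In all cases it suffices to prove $s(V)\le k:=pe+\dim\Xi$.

*Step 1: staggering the changes of chart.* Put $\eta=1/(4p+4)$. Choose numbers $\varepsilon_{ja}\in(0,\eta)$ that are linearly independent over $\mathbb Q$. For $0<\kappa<\eta$, define the closed sets
$$C_{ja}=\{g:\psi_a(g)+\varepsilon_{ja}\ge\psi_{a'}(g)+\varepsilon_{ja'}-\kappa\text{ for all }a'\}.$$
For each $j$, their interiors cover $G$. On $C_{ja}$ we have $\psi_a\ge2\eta$, so $C_{ja}\subset O_a$.

Let $\Gamma(g)$ be the bipartite graph joining block $j$ to chart $a$ when $g\in C_{ja}$. If $j$ is joined to both $a$ and $a'$, then
$$|\psi_a(g)-\psi_{a'}(g)+\varepsilon_{ja}-\varepsilon_{ja'}|\le\kappa.$$
When we sum around a cycle, the $\psi$ terms cancel. This leaves a nonempty signed sum of distinct $\varepsilon_{ja}$ of size at most $(p+1)\kappa$. There are finitely many such sums and none is zero, so we can choose $\kappa$ to exclude this. Every $\Gamma(g)$ is then a forest, and counting its edges gives
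$$\sum_j(\deg j-1)\le p. \tag{5}$$
Near a point of $G_0$, all blocks are joined to one and the same chart.

*Step 2: a large extension that uses few directions at a time.* For each $j$, take a partition of unity $(t_{ja})_a$ supported in the sets $C_{ja}$. Let $P_a(g)$ act on $E_j(\xi(g))$ by the scalar $t_{ja}(g)$. Near each point of $G_0$ it is constantly $0$ or $I$, so it extends continuously. The $P_a(g)$ sum to $I$ and commute with $\sigma(g)$.

Using cutoffs, make each $\lambda_a$ continuous on $G$ without changing it on $\bigcup_jC_{ja}$. Let $\Lambda(g)=\bigoplus_a\lambda_a(g)$ act on $V^{p+1}$. It preserves the subspace $N(g)$ whose $a$-th component is the sum of the blocks joined to $a$. For $g\in G_0$, any value of $\xi$ gives the same subspace. On $N(g)$, the operator $e^{\Lambda(g)}$ acts componentwise by $\sigma(g)$.

Let $Y=\{y\in V^{p+1}:\sum_ay_a=0\}$ and define isomorphisms
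$$S_g:V\oplus Y\to V^{p+1},\qquad S_g(v,y)=(P_a(g)v+y_a)_a .$$
Since $S_gV\subset N(g)$, we have $e^{\Lambda(g)}S_gv=S_g\sigma(g)v$. So $\Phi(g)=S_g^{-1}\Lambda(g)S_g$ is a logarithmic extension. It preserves $S_g^{-1}N(g)=V\oplus Q(g)$, where $Q(g)=N(g)\cap Y$. By (5),
$$\dim Q(g)=\dim N(g)-\dim V\le pe.$$

*Step 3: compression.* The space $Q(g)$ depends only on the forest and on $\xi$, so we may write it as $Q(\Gamma(g),\xi(g))$. For each of the finitely many forests that occur, $Q(\Gamma,\cdot)$ is a smooth vector bundle over $\Xi$. Its unit sphere bundle has dimension less than $k$. By Sard's theorem, almost every linear map $A:Y\to\mathbb R^k$ is nonzero on all these sphere bundles. Fix such an $A$. It is injective on every $Q(\Gamma,\xi)$.

For $g$ near a given $g_0$ we have $\Gamma(g)\subset\Gamma(g_0)$, because the $C_{ja}$ are closed. If $g_0\notin G_0$, the pseudoinverse of $A$ restricted to $Q(\Gamma(g_0),\xi(g))$ is then a continuous local solution $B(g)$ of
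$$B(g)A=I\quad\text{on }Q(g).$$
Near $G_0$ we have $Q(g)=0$ and can take $B=0$. The condition is affine in $B$, so a partition of unity gives a global continuous solution. Lemma 3 finishes the proof. ∎

*Proof of Proposition 2.* Part 1 and the upper bounds in part 2 follow from (2), Proposition 1 and Lemma 4.

For the lower bounds in part 2, pull back to $SU(2)=S^3$. Suppose that a nontrivial representation $\sigma$ has a logarithmic extension with $k\le2$. The map $e^\phi$ is null-homotopic through $e^{t\phi}$. It is block triangular, with diagonal blocks $\sigma$ and a map $S^3\to GL_k(\mathbb R)$. The latter is null-homotopic, because $\pi_3(GL_k(\mathbb R))=0$ for $k\le2$. Scaling away the off-diagonal block shows that $\sigma\oplus\text{const}$ is null-homotopic.

However, this map pulls the closed form $\operatorname{tr}((A^{-1}dA)^3)$ back to a left-invariant form on $SU(2)$. On a Lie algebra basis with $[X_2,X_3]=X_1$, its value is a nonzero multiple of $\operatorname{tr}(d\sigma(X_1)^2)$. This trace is negative, since $d\sigma(X_1)$ is skew-symmetric and nonzero. The form therefore has nonzero integral, a contradiction. So $s(V)\ge3$.

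In part 3, $G$ is non-abelian and has rank at least two. The $SU(2)$ associated with a root commutes with a circle in the kernel of that root. This gives a homomorphism $\iota:K=SU(2)\times S^1\to G$ with finite kernel.

Let $H$ be the kernel of the weight $(\ell,1)$ in the maximal torus $T_K$, and put $W=G/\iota(H)$. The circle $\iota(H)$ is not central, and hence not normal in the connected group $G$. The kernel of the action is thus a proper closed subgroup of a circle, so it is finite.

In any embedding of $W$, the base point is fixed by $H$ but not by $T_K$. So $V_{\mathbb C}$ has a nonzero $T_K$-weight that is trivial on $H$. Such a weight has the form $(a\ell,a)$ for an integer $a\ne0$. An irreducible $K$-constituent containing it has a nontrivial character on the central circle and at least $\ell+1$ weights. Lemma 1 gives $s(V)\ge2\ell+2$, and (2) gives the claim. ∎

### B.3 Exact Thresholds

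*Proof of Proposition 3.*

*Translations.* A faithful representation of $SO(2)^r$ has $r$ independent weights and their negatives, so $m\ge2r$. A product of $r$ circles attains this. Proposition 2 gives $D^*=4r$.

*Rigid body.* A representation of $SO(3)$ of dimension at most five has at most one nontrivial summand. That summand consists of vectors or of traceless symmetric matrices. Every element is then fixed by some half-turn, so $m\ge6$. The first two columns of a rotation embed $SO(3)$ in $\mathbb R^3\oplus\mathbb R^3$, so $m=6$. Proposition 2 gives $D^*\ge9$, and the second claim of Lemma 2 gives $D^*\le9$.

*Rotor.* The stabilizer of the base point is
$$\{(R_t,e^{i\theta}):\ell t+\theta\in2\pi\mathbb Z\}.$$
As in the preceding proof, any representation in which $W$ embeds has a weight $(a\ell,a)$ with $a\ne0$. An irreducible constituent containing it has $SO(3)$-spin at least $\ell$, and so at least $2\ell+1$ weights. Its complex conjugate is a different constituent. Thus $\dim V\ge4\ell+2$, and Lemma 1 gives $s(V)\ge4\ell+2$.

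Let $x_1,x_2$ be the first two columns of $x$. The map $xC_\ell\mapsto(x_1-ix_2)^{\otimes\ell}$ is injective, because the tensor determines $x_1-ix_2$ up to an $\ell$-th root of unity. It is equivariant when $e^{i\theta}$ acts as a scalar. Its values are complex traceless symmetric tensors, which form a real space of dimension $4\ell+2$. So $m=4\ell+2$, and Proposition 1 gives the matching bound on $D^*$.

*Sphere.* By the Borsuk–Ulam theorem, $S^{n-1}$ has no continuous injection into $\mathbb R^{n-1}$. So $m=n$ and $D^*\le2n$. Part 1 of Proposition 4, proved independently below, excludes $D<2n$. ∎

### B.4 Prediction Error on the Sphere

For a line $y\subset\mathbb R^n$, let $r_y$ be the reflection that negates $y$ and fixes $y^\perp$. Let $r_1$ be one fixed reflection. Regard $\mathbb{RP}^k$ as the set of lines in $\mathbb R^{k+1}\subset\mathbb R^n$.

**Lemma 5.** *Let $1\le k\le n-1$ and $D\le n+k$. Let $u:S^{n-1}\to\mathbb R^D\setminus\{0\}$ be continuous and odd, and let $\phi:SO(n)\to\mathbb R^{D\times D}$ be continuous. For every $g_0\in SO(n)$, there are $y\in\mathbb{RP}^k$ and $x\in S^{n-1}$ such that, with $g=g_0r_yr_1$, the vector $e^{\phi(g)}u(x)$ is a negative multiple of $u(gx)$.*

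*Proof.* Suppose not, and write $g_y=g_0r_yr_1$. Join $u(x)$ to $e^{\phi(g_y)}u(x)$ along $e^{s\phi(g_y)}u(x)$, and continue along the straight segment to $u(g_yx)$. These paths avoid zero, are continuous in $(y,x)$, and are odd in $x$.

Form a bundle $E$ over $\mathbb{RP}^k\times S^1$ from $\mathbb{RP}^k\times[0,1]\times\mathbb R^n$ by gluing $(y,1,x)$ to $(y,0,g_yx)$. After normalization, the paths define a fibrewise odd map from its sphere bundle to $S^{D-1}$. The class $t$ of Appendix A is therefore pulled back from $\mathbb{RP}^{D-1}$, so $t^{n+k}=0$.

We now compute this power. The family $g_y\oplus I_n$ is homotopic in $O(2n)$ to $r_y\oplus r_1$: first move $g_0$ to the identity, and then conjugate the factor $r_1\oplus I_n$ by rotations that end by exchanging the two summands. Let $\lambda$ be the tautological line bundle on $\mathbb{RP}^k$, and let $\eta$ be the Möbius bundle on $S^1$. Then
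$$E\oplus\mathbb R^n\cong(\lambda\otimes\eta)\oplus\lambda^\perp\oplus\eta\oplus\mathbb R^{n-1}.$$
Put $\alpha=w_1(\lambda)$ and $\beta=w_1(\eta)$, so that $\alpha^{k+1}=\beta^2=0$. We obtain
$$w(E)=\frac{(1+\alpha+\beta)(1+\beta)}{1+\alpha}=1+\beta(\alpha+\dots+\alpha^k).$$
Thus $t^n=\sum_{j=1}^k\beta\alpha^jt^{n-1-j}$, and in particular $\beta t^n=0$. Multiplying by $t^k$ leaves only the last term:
$$t^{n+k}=\beta\alpha^kt^{n-1}\ne0.$$
This is a contradiction. ∎

*Proof of Proposition 4.* Put $u(x)=f(x)-f(-x)$ and $\Delta(g,x)=e^{\phi(g)}u(x)-u(gx)$. The vector $\Delta(g,x)$ is the difference of the prediction errors at $(g,x)$ and $(g,-x)$.

*Part 1.* The claim is trivial if $u$ vanishes somewhere. Otherwise, Lemma 5 with $k=n-1$ gives a point with $\|\Delta(g,x)\|\ge\|u(gx)\|$. One of the two prediction errors then has norm at least $\|u(gx)\|/2$.

*Part 2, lower bound.* Constants here depend only on $n$ and $M$. We have $2/M\le\|u\|\le2M$ and $\mathbb E\|\Delta\|^2\le4\mathcal R$. The exponential is $e^M$-Lipschitz on matrices of operator norm at most $M$. So $\Delta$ is $O(1)$-Lipschitz in $x$ and $O(L)$-Lipschitz in $g$.

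For each $g_0$, Lemma 5 gives a point $(y,x)$ with $\|\Delta(g_0r_yr_1,x)\|\ge2/M$. The norm stays at least $1/M$ on the product of a ball of radius $c/L$ in $\mathbb{RP}^k$ and a ball of radius $c$ in $S^{n-1}$. Therefore, for uniform $y$ and $x$,
$$\mathbb E_{y,x}\|\Delta(g_0r_yr_1,x)\|^2\ge c'L^{-k}.$$
Now average over uniform $g_0$. For each $y$, the element $g_0r_yr_1$ is uniform, so $4\mathcal R\ge c'L^{-k}$.

*Part 2, upper bound.* Take $f(x)=(x,0)$ and $0<\delta\le1$. Let $\Phi(g)=F_\delta[g]$, with $F_\delta$ as in (4). Let $Q(g)\subset\mathbb R^n$ be the real spectral subspace of $g$ for the eigenvalues with $|1+z|\le\delta$. Since $F_\delta(z)$ is diagonal when $|1+z|>\delta$, the operator $\Phi(g)$ preserves $\mathbb R^n\oplus Q(g)$. We will compress $Q(g)$ into $\mathbb R^k$ for all $g$ outside a set of measure $O(\delta^k)$.

Let $P:\mathbb R^n\to\mathbb R^k$ be a coordinate projection. Let $T(g)$ be the function $z\mapsto\max(|1+z|/\delta,1)$ applied to $g$, and put $R=T^{-1}$. These matrices are symmetric, $T$ is $1/\delta$-Lipschitz, and
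$$0\prec R\preceq I,\qquad R=I\text{ on }Q(g),\qquad\|(I+g)R\|_{\rm op}\le\delta.$$
Define
$$Y=[\,PR\;\;\;\delta I_k\,],\qquad H=(YY^\top)^{1/2},\qquad U=H^{-1}Y,\qquad A=H^{-1}PR.$$
The rows of $U$ are orthonormal and $A$ is its first block, so $\|A\|_{\rm op}\le1$.

We claim that $A$ is $O(1/\delta)$-Lipschitz. Differentiate, almost everywhere, along a unit-speed curve in $SO(n)$. We get $\dot Y=YN$, where $N=\operatorname{diag}(-\dot TR,0)$ and $\|N\|_F\le1/\delta$. Consequently
$$H\dot H+\dot HH=H\Omega H,\qquad\Omega=U(N+N^\top)U^\top.$$
In an orthonormal eigenbasis of $H$ with eigenvalues $h_i>0$, this gives
$$(H^{-1}\dot H)_{ij}=\frac{h_j}{h_i+h_j}\,\Omega_{ij}.$$
So $\|H^{-1}\dot H\|_F\le2/\delta$. Since $\dot U=UN-H^{-1}\dot HU$, we have $\|\dot U\|_F\le3/\delta$, which proves the claim.

Next define
$$S=A^\top A+(I-R)^2,\qquad B=\max(S,\tfrac1{16})^{-1}A^\top,\qquad\phi=(I\oplus A)\,\Phi\,(I\oplus B),$$
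where the maximum is applied to eigenvalues. Then $\|B\|_{\rm op}\le16$ and $\|\phi\|_{\rm op}\le32\pi$, and $\phi$ is $O(1/\delta)$-Lipschitz. If $S\succeq I/16$, then $BAv=S^{-1}Sv=v$ for $v\in Q(g)$. By Lemma 3, all predictions for this $g$ are exact.

Otherwise, there is a unit vector $v$ with $\|Av\|<1/4$ and $\|v-Rv\|<1/4$. Write $U^\top Av=(v_1,v_2)\in\mathbb R^n\oplus\mathbb R^k$, a vector of norm less than $1/4$. Since $YU^\top=H$,
$$PRv=HAv=PRv_1+\delta v_2.$$
Hence $v'=R(v-v_1)$ satisfies
$$\|v'\|\ge\tfrac12,\qquad\|Pv'\|\le\tfrac\delta4,\qquad\|(I+g)v'\|\le\tfrac{5\delta}4.$$
The vector $v'/\|v'\|$ is thus within $\delta$ of the unit sphere of $\ker P$.

Fix a $\delta$-net of that sphere with $O(\delta^{-(n-k-1)})$ points. Some net point $v_0$ must satisfy $\|v_0+gv_0\|\le7\delta$. For each fixed $v_0$ this has probability $O(\delta^{n-1})$, because $gv_0$ is uniform on $S^{n-1}$. The exceptional actions therefore have measure $O(\delta^k)$. Prediction errors are uniformly bounded, so $\mathcal R=O(\delta^k)$.

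Taking $\delta$ to be a sufficiently large constant times $1/L$ proves the bound for large $L$. For bounded $L$, take $\phi=0$ and enlarge $C$. Finally, for $k=n$, the map $\phi(g)=F_1[g]$ has zero error and an absolute Lipschitz constant. ∎
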